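# The Price of a Rational Follower Is Additive: Near-Minimax Learning of Online Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader plays $T$ episodes of an $H$-step Markov game against a myopic follower with hidden rewards, action set $\mathcal B$, and a quantal response of rationality $\eta$. Under general function approximation, the regret bound of Planning after Estimation (PES) multiplies $\sqrt T$ by at least $\eta^6|\mathcal B|^{16}e^{16\eta}$. We show that the cost of rationality can be made additive, and that its worst-case scale is $\kappa=e^\eta\min\{e^\eta,|\mathcal B|\}$. Our algorithm maximizes one unconstrained objective per episode. Under the assumptions of PES, its $\sqrt T$ term involves only the horizon and the complexity of the function classes. A variance class sharpens the dependence on the horizon. In $d$-dimensional linear games the regret is $d\sqrt{H^3T}+\kappa d^2H^2+d^3H^4$, up to logarithmic factors that include $\log\kappa$. For $\eta\ge8$ and $d\ge12\eta^3$, we prove a lower bound matching the first two terms. We also show that no fixed tuning of PES removes $\kappa$ from its $\sqrt T$ term.

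## 1 Introduction

In a Markov Stackelberg game (MSG), a leader commits to a policy and a follower reacts to it. A leader who cannot see the follower's rewards has to infer them from his choices. The quantal response model makes this possible, since every action is chosen with positive probability. As the rationality $\eta$ grows, however, some actions become exponentially rare, and the leader learns about them slowly.

Chen et al. (2023) gave the first guarantees for this problem under general function approximation, using coupled confidence sets. The PES paper (Anonymous, n.d.) replaced these sets by a single objective. Its Theorem 1 bounds the regret by a quantity of order
$$
\big(H^3\beta+C_\eta^2d_1^{\rm dec}+(C_0+C_1)^2d_2^{\rm dec}\big)\sqrt T,\qquad C_1\ge\eta^3|\mathcal B|^8e^{8\eta}. \tag{1.1}
$$
Here $\beta$ is a log-covering number, $d_1^{\rm dec},d_2^{\rm dec}$ are decoupling coefficients, and $C_\eta,C_0,C_1$ are constants from the analysis of the response. For linear games, W. Zhang (2026) recently attained the optimal leading term $d\sqrt{H^3T}$, together with an additive cost. This leaves the following question.

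*Can the optimal leading term be extended to general function classes, and how large must the additive cost be?*

We give three results.

- **An improved regret bound (Theorem 1).** Under the assumptions of PES, our algorithm has regret $\tilde O\big(\sqrt{H^3(d_1^{\rm dec}+d_2^{\rm dec})\beta T}+(1+\eta)\kappa Hd_2^{\rm dec}\beta\big)$, where
$$\kappa=e^\eta\min\{e^\eta,|\mathcal B|\}.$$
With bounded eluder dimension and a class containing the variance of the optimal value, the leading term shrinks by a further $\sqrt H$.
- **A matching additive lower bound (Theorem 2).** In linear games with $\eta\ge8$ and $d\ge12\eta^3$, every algorithm pays $\Omega(\min\{HT,\kappa d^2H^2/\eta^5\})$. Hence the exponent of $\eta$, the dependence on $|\mathcal B|$, and the powers of $d$ and $H$ in our $\kappa$ term are all optimal.
- **A separation from PES (Theorem 3).** With its prescribed tuning, PES can suffer regret $\Omega(\min\{T,\kappa\sqrt T\})$. With any fixed tuning it can suffer $\Omega(\min\{T,\sqrt{\kappa T}\})$.

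## 2 Related Work

**Online Stackelberg Games.** We follow Chen et al. (2023) in splitting the regret into a Bellman error and a response error, and in measuring the latter through centered reward differences. The constant $C_1$ in (1.1) comes from their second-order expansion of the response. Keeping an exponential factor out of the first-order part is thus their idea. We also remove the remaining factors of $\eta$ and $\log|\mathcal B|$ from that part, and identify the sharp exponential factor.

The closest recent work is W. Zhang (2026). For finite linear games, it proves matching bounds of order $d\sqrt{H^3T}$ on the leading term, without knowledge of $\eta$. Its three additive bounds use minimum response probabilities, feature rank, and sparse commitments. It also proves lower bounds for strategic search and determines a cost of adapting to $\eta$, which we do not study. Theorem 1 extends that leading rate to general function classes and has a counterpart of each additive bound. The sparse-commitment observation in Proposition 1 is Zhang's. To our knowledge, the matching characterization by $\kappa d^2H^2$ is new.

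**Logistic Bandits.** Faury et al. (2020) and Abeille et al. (2021) confined inverse curvature to an additive term, and Dong et al. (2019) exhibited long initial periods of linear regret. Kim et al. (2026) list the optimal scaling of their $d^2\kappa$ term as open. Bakhtiari et al. (2026) and C. Zhang et al. (2026) treat small and large errors separately in eluder arguments. Our response analysis uses the same localization idea.

**Online RL with General Function Approximation.** PES builds on Maximize to Explore (Liu et al., 2024). We use the binning argument of Russo & Van Roy (2013), Bellman residual classes (Jin et al., 2021), and the law of total variance (Azar et al., 2017). A residual-dependent form of that law appears in the offline work arXiv:2612.22753. Agarwal et al. (2023) and He et al. (2023) obtain the optimal horizon dependence by regression with estimated variance weights. We instead maximize a test statistic over candidate weights, in the spirit of the clipped tests of Z. Zhang et al. (2021).

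## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ if $a\le C\log^C(2HT)\,b$. The notation $\tilde O$ also hides logarithms of $d$, $1+\eta$ and $1/\delta$. All maxima are assumed to be attained.

### 3.1 Leader-Follower Markov Games

Let $\mathcal S$ be the state space, and let $\mathcal A,\mathcal B$ be the finite action sets of the leader and the follower. Put $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$. Step $h\in[H]$ has a transition kernel $P_h$, a leader reward $u_h:\mathcal X\to[0,1]$, and a follower reward $r_h:\mathcal X\to[0,1]$. The initial state $s_1$ is fixed.

A policy $\pi$ assigns a commitment $\alpha_h=\pi_h(s_h)\in\Delta(\mathcal A)$ to each step and state. For $F:\mathcal X\to\mathbb R$, write $F(s,\alpha,b)=\sum_a\alpha(a)F(s,a,b)$. The leader draws $a_h\sim\alpha_h$, and the follower independently draws $b_h$ from
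$$\nu_h(b\mid s_h,\alpha_h)\propto\exp\big(\eta\,r_h(s_h,\alpha_h,b)\big).$$
Let $x_h=(s_h,a_h,b_h)$ and $W_h^\pi(s)=\mathbb E^\pi[\sum_{k\ge h}u_k(x_k)\mid s_h=s]$. Put $J(\pi)=W_1^\pi(s_1)$ and $J^\star=\max_\pi J(\pi)$.

Theorem 1 and its proof are unchanged if $\alpha$ may depend on $b$, as in Chen et al. (2023). Proposition 1(b) and the lower bounds concern the model above.

### 3.2 Online Stackelberg Game

In episode $t$ the leader announces $\pi^t$. She observes the trajectory and her own rewards, and never observes $r$. Her regret is $\mathrm{Reg}(T)=\sum_{t\le T}(J^\star-J(\pi^t))$.

## 4 Algorithm Framework: PES with an Exponential Penalty

### 4.1 Hypotheses and Their Values

For each step, the leader has three classes:

- follower rewards $r_h^\theta:\mathcal X\to[0,1]$, indexed by $\theta_h\in\Theta_h$, with responses $\nu_h^\theta$;
- action values $\mathcal U_h$, with range in $[0,H-h+1]$;
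- noise scales $\Sigma_h$, with range in $[1,H]$, containing the constant $H$. The choice $\Sigma_h=\{H\}$ is allowed.

A hypothesis is a pair $f=(U,\theta)\in\prod_h\mathcal U_h\times\prod_h\Theta_h$. Set $W_{H+1}^f=0$ and
$$W_h^f(s)=\max_\alpha\big\langle U_h(s,\alpha,\cdot),\nu_h^\theta(\cdot\mid s,\alpha)\big\rangle.$$
The greedy policy $\pi^f$ attains these maxima.

Let $\epsilon_0=1/(2(1+\eta)HT)$. Suppose each class contains an $\epsilon_0$-net, in the supremum norm, of size at most $N$. For $\delta\in(0,1)$, put
$$\beta=2\log(3HTN^5/\delta)+4.$$

### 4.2 Model Estimation and Greedy Planning

**Estimate the Response Model.** We use the excess negative log-likelihood
$$L_{h,1}^t(f)=\sup_{\theta'}\sum_{i<t}\log\frac{\nu_h^{\theta'}(b_h^i\mid s_h^i,\alpha_h^i)}{\nu_h^{\theta}(b_h^i\mid s_h^i,\alpha_h^i)}.$$

**Estimate the Value Function.** The observed Bellman residual is
$$l_h^i(f)=U_h(x_h^i)-u_h(x_h^i)-W_{h+1}^f(s_{h+1}^i)\in[-H,H].$$
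For $U'\in\mathcal U_h$, $\sigma\in\Sigma_h$ and $K\in\mathcal K=\{H,2H,\dots,TH\}$, define
$$w=\frac{U_h-U'}{12(\sigma^2+K|U_h-U'|)},\qquad z_i=w(x_h^i)\,l_h^i(f),\qquad L_{h,2}^t(f)=\sup_{U',\sigma,K}\sum_{i<t}(z_i-z_i^2).$$
The residuals of the true hypothesis are centered, so every choice of weights gives a valid test. The algorithm therefore does not have to identify the correct $\sigma$.

**Algorithm 1** Exponentially penalized PES (E-PES)

For $t=1,\dots,T$:

1. Compute
$$f^t\in\arg\max_f\Big\{W_1^f(s_1)-\frac1T\sum_{h=1}^H\Big(e^{L_{h,1}^t(f)/\beta}+e^{L_{h,2}^t(f)/\beta}\Big)\Big\}.$$
2. Announce $\pi^t=\pi^{f^t}$ and record the trajectory.

**Comparison with PES.** PES subtracts $\eta_1$ times the likelihood loss and $\eta_2$ times a squared Bellman loss, with $\eta_1=\eta_2=T^{-1/2}$. An attractive false hypothesis then survives until its loss is of order $\sqrt T$, and each unit of loss may take $\kappa$ episodes to collect. The exponential penalty, a classical device in nonlinear programming, acts as a soft confidence set. It rejects such a hypothesis at loss $\tilde O(\beta)$. Both objectives are nonconvex in general, and we make no claim about running time.

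## 5 Regret Analysis for E-PES

### 5.1 General Function Approximation

**Assumption 1 (Realizability).** There is a $\theta^\star$ with $r^{\theta^\star}=r$.

**Assumption 2 (Completeness).** For all $f$ and $h$, we have $u_h+P_hW_{h+1}^f\in\mathcal U_h$.

Both follow from the assumptions of the PES paper, since discarding functions outside $[0,H-h+1]$ preserves completeness. Backward induction gives a hypothesis $f^\star=(U^\star,\theta^\star)$ with $U_h^\star=u_h+P_hW_{h+1}^{\star}$, where $W^\star=W^{f^\star}$. In particular $W_1^\star(s_1)=J^\star$.

Let $\mathbb V_h^f(x)$ be the variance of $W_{h+1}^f$ under $P_h(\cdot\mid x)$. The next assumption is used only for the sharper horizon dependence. It concerns one function per step.

**Assumption 3 (Variance Realizability).** The function $\sigma_h^\star=\max\{1,\mathbb V_h^{f^\star}\}^{1/2}$ belongs to $\Sigma_h$.

Define the Bellman residual and the centered reward residual by
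$$g_h^f=U_h-u_h-P_hW_{h+1}^f,$$
$$\xi_h^\theta(s,\alpha,b)=(r_h^\theta-r_h)(s,\alpha,b)-\mathbb E_{b'\sim\nu_h(\cdot\mid s,\alpha)}(r_h^\theta-r_h)(s,\alpha,b').$$

**Definition 1 (Eluder Dimensions).** Let $\dim(\mathcal G,\epsilon)$ be the largest $n\le T$ for which there are points $\omega_1,\dots,\omega_n$ and functions $g_1,\dots,g_n\in\mathcal G$ with $|g_j(\omega_j)|>\epsilon$ and $\sum_{i<j}g_j(\omega_i)^2\le\epsilon^2$ for every $j$. Let $d_1,d_2\ge1$ be the least numbers such that, for all $\epsilon\ge\epsilon_0$,
$$\sum_h\dim(\{g_h^f\}_f,\epsilon)\le d_1,\qquad\sum_h\dim(\{\xi_h^\theta\}_\theta,\epsilon)\le d_2.$$

The coefficient $d_1^{\rm dec}$ of the PES paper satisfies
$$\sum_{t,h}\mathbb E^{\pi^t}g_h^{f^t}\le\mu\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}(g_h^{f^t})^2+\frac{d_1^{\rm dec}}{4\mu}. \tag{5.1}$$
We need this only for $\mu\le1$. The coefficient $d_2^{\rm dec}$, as used in that paper's proof, satisfies the same inequality for $|\xi_h^{\theta^t}|$ evaluated at arbitrary points.

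Apply the latter inequality to $\epsilon$-eluder sequences of total length $n$, padded with the zero function, and take $\mu=1/(2\epsilon)$. It gives $n\epsilon\le n\epsilon/2+d_2^{\rm dec}\epsilon/2$. Hence $d_2\le\max\{1,d_2^{\rm dec}\}$.

**Definition 2 (Cell Number).** Let $M_h$ be the least number of cells in a partition of either of the following kinds, and put $M=\sum_hM_h$.

1. A partition of $\Theta_h$ with $\|r_h^\theta-r_h^{\theta'}\|_\infty\le1/(8\eta)$ within each cell.
2. A partition of the pairs $\{(s,\pi_h^f(s))\}_{s,f}$ such that, for every $\theta$ and $b$, the value $r_h^\theta(s,\alpha,b)$ varies by at most $1/(8\eta)$ within each cell.

### 5.2 Bounds for the Complexity Measures

An MSG is *linear of dimension $d$* if $u_h$, $r_h$ and $P_hW$, for every bounded $W$, lie in the span of $d$ known bounded features on $\mathcal X$.

**Proposition 1.** (a) In a linear MSG, there are classes determined by the features that satisfy Assumptions 1–3, with $d_1,d_2=\tilde O(dH)$, $\beta=\tilde O(d)$ and $M_h\le(1+32\eta)^d$.

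(b) For arbitrary classes, greedy policies can be chosen so that $M_h\le|\mathcal S|\big(e|\mathcal A|(1+8\eta)\big)^{|\mathcal B|}$.

### 5.3 Theoretical Guarantee

**Theorem 1.** Let Assumptions 1 and 2 hold, and put
$$\Gamma=(1+\eta)d_2+\min\{(1+\eta)\kappa d_2,\ M\}.$$
With probability at least $1-\delta$, E-PES satisfies the following.

(a) Without further assumptions,
$$\mathrm{Reg}(T)\lesssim\sqrt{H^3\big(\min\{d_1,d_1^{\rm dec}\}+d_2\big)\beta T}+H\beta\Gamma.$$

(b) If Assumption 3 also holds,
$$\mathrm{Reg}(T)\lesssim H\sqrt{(d_1+d_2)\beta T}+H\beta\Gamma+H^2d_1^2\beta.$$

Part (a) removes $C_\eta$, $C_0$ and $C_1$ from the $\sqrt T$ term of (1.1), and replaces the remaining sum by a geometric mean. The algorithm does not need to know $d_1$, $d_2$ or $M$. The proof, in Appendix B, has four steps.

**Step 1.** The penalty makes $f^t$ nearly optimistic and keeps each of its losses at $\tilde O(\beta)$.

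**Step 2.** The response error has a part governed by the variance of the leader's value. The rest comes from actions whose probability is overestimated by a factor larger than $e$. Only this second part involves $\kappa$ or $M$.

**Step 3.** An eluder argument bounds the error on any subset of episodes. This proves (a), and shows that episodes with large error contribute little.

**Step 4.** In every other episode, $W^{f^t}$ is close to $W^\star$ on average under the past policies. The test with weight $\sigma^\star$ is then effective, and the law of total variance gives (b).

## 6 Case Study: Linear Markov Stackelberg Games

Theorem 1(b) and Proposition 1 give the following bound.

**Corollary 1.** In a linear MSG, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\tilde O\big(d\sqrt{H^3T}+dH^2\Lambda+(1+\eta)d^2H^2+d^3H^4\big),$$
where
$$\Lambda=\min\Big\{(1+\eta)\kappa d,\ (1+32\eta)^d,\ |\mathcal S|\big(e|\mathcal A|(1+8\eta)\big)^{|\mathcal B|}\Big\}.$$

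The additive cost is thus polynomial in $\eta$ when $d$ is fixed, and also in finite games when $|\mathcal B|$ is fixed.

If $\eta$ is unknown, run E-PES with $\bar\eta=\log(2T)$ in its place. When $\eta\le\bar\eta$, the reward $(\eta/\bar\eta)r$ lies in the class and produces the true response. The proof uses $\kappa$ only to bound $\nu^\theta/\nu$, which is still at most $|\mathcal B|e^\eta$. When $\eta>\bar\eta$, the regret is at most $HT\le He^\eta$. In both cases it is $\tilde O(d\sqrt{H^3T}+|\mathcal B|e^\eta d^2H^2+d^3H^4)$.

**Theorem 2.** Let $\eta\ge8$, $|\mathcal B|\ge2$, $H\ge3$, $d\ge12\eta^3$ and $T\ge1$. For every algorithm, even one that knows $\eta$, $u$ and $P$, there is a linear MSG of dimension $d$ on which
$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\Big\{HT,\ d\sqrt{H^3T}+\frac{\kappa d^2H^2}{\eta^5}\Big\}.$$

The $\sqrt T$ term is known (W. Zhang, 2026), and the additive term is our contribution. Note that $\eta\le\log\kappa$. Under the conditions of Theorem 2, and if $dH^2\le\kappa$, the minimax expected regret is therefore
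$$\min\big\{HT,\ d\sqrt{H^3T}+\kappa d^2H^2\big\}\qquad\text{for every }T,$$
up to factors polylogarithmic in $\kappa T$. In particular, the additive cost grows linearly with the number of follower actions until that number reaches $e^\eta$, and then stops growing.

The last result shows that a finer analysis of PES could not give Theorem 1.

**Theorem 3.** Let $\eta\ge8$, $|\mathcal B|\ge2$ and $T\ge2$. For any weights $\eta_1,\eta_2>0$, there is a linear MSG with $H=1$ and $d=O(\eta^2)$, with realizable and complete classes, on which PES has expected regret at least $c\min\{T,\sqrt{\kappa T}\}$. If $\eta_1=T^{-1/2}$, the lower bound is $c\min\{T,\kappa\sqrt T\}$.

At $T\approx\kappa^2$, PES with its prescribed tuning has linear regret on this game, while E-PES has regret $\sqrt T\,\mathrm{polylog}(T)$.

## 7 Conclusion

Under general function approximation, the cost of the follower's rationality is additive, and its worst-case scale is $e^\eta\min\{e^\eta,|\mathcal B|\}$. Three gaps remain. Our bounds on this cost differ by $\eta^6$ and logarithmic factors. We do not know whether the term $H^2d_1^2\beta$ is needed. We also do not know whether $\kappa$ is sharp when commitments may depend on the follower's action.

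## References

Abeille, Faury, and Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

Agarwal, Jin, and Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript, n.d.

Azar, Osband, and Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Bakhtiari, Ayoub, Robertson, Janz, and Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.

Chen, Wang, and Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

*Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.* arXiv:2612.22753, 2026.

Dong, Ma, and Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.

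Faury, Abeille, Calauzènes, and Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

He, Zhao, Zhou, and Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

Jin, Liu, and Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

Kim, Lee, and Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

Liu, Lu, Xiong, Zhong, Hu, Zhang, Zheng, Yang, and Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS 36*, 2024.

Russo and Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

C. Zhang, Li, Di, Zhang, and Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

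W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

Z. Zhang, Yang, Ji, and Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.

## A Technical Lemmas

**Lemma 1 (Decoupling).** Let $d\ge1$, and suppose $\sum_h\dim(\mathcal G_h,\epsilon)\le d$ for all $\epsilon\ge\epsilon_1:=1/(2HT)$. Fix functions $g_h^t\in\mathcal G_h$, and let the random points $\omega_h^t$ be independent across $t$. Suppose $|g_h^t|\le p_h^t+q_h^t$, for nonnegative functions satisfying
$$\sum_{i<t}\mathbb E\,p_h^t(\omega_h^i)^2\le A,\qquad\sum_{i<t}\mathbb E\,q_h^t(\omega_h^i)\le B.$$
Then, for $\epsilon\ge\epsilon_1$,
$$n(\epsilon):=\sum_{t,h}\mathbb P\big(|g_h^t(\omega_h^t)|>\epsilon\big)\le2d\big(1+16A/\epsilon^2+8B/\epsilon\big). \tag{A.1}$$
Moreover, for $R\in[1,H]$ and random variables $y_h^t\in[0,1]$ with $Y=\sum_{t,h}\mathbb E(y_h^t)^2$,
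$$\sum_{t,h}\mathbb E\big[y_h^t\min\{R,|g_h^t(\omega_h^t)|\}\big]\lesssim\sqrt{dAY}+d(B+R). \tag{A.2}$$

*Proof.* Fix $h$ and drop it from the notation. Call $t$ *typical* if $\sum_{i<t}p^t(\omega^i)^2\le4A$ and $\sum_{i<t}q^t(\omega^i)\le4B$. By Markov's inequality this event has probability at least $1/2$, and it is independent of $\omega^t$.

Take $k=1+\lfloor16A/\epsilon^2+8B/\epsilon\rfloor$ empty bins. Process the typical $t$ with $|g^t(\omega^t)|>\epsilon$ in increasing order. Place each in a bin $I$ with $\sum_{i\in I}g^t(\omega^i)^2\le\epsilon^2$. Such a bin exists, since otherwise the triangle and Cauchy–Schwarz inequalities would give
$$k\epsilon<\sum_I\Big(\sum_{i\in I}g^t(\omega^i)^2\Big)^{1/2}\le\sqrt{4Ak}+4B\le k\epsilon.$$
Each bin is an eluder sequence, so at most $k\dim(\mathcal G_h,\epsilon)$ indices are placed. Taking expectations and summing over $h$ proves (A.1).

Next, $\sum_{t,h}\mathbb E[y_h^t\mathbf 1\{|g_h^t(\omega_h^t)|>\epsilon\}]\le\min\{n(\epsilon),\sqrt{Yn(\epsilon)}\}$. The map $n\mapsto\min\{n,\sqrt{Yn}\}$ is nondecreasing and subadditive. So this is at most $\sqrt{32dAY}/\epsilon+2d+16dB/\epsilon$. Integrating over $[\epsilon_1,R]$ and adding $HT\epsilon_1\le1$ proves (A.2). □

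Define the response error and the total error by
$$m_h^f(s,\alpha)=\big\langle U_h(s,\alpha,\cdot),(\nu_h^\theta-\nu_h)(\cdot\mid s,\alpha)\big\rangle,\qquad\mathcal E(f,\pi)=\sum_h\mathbb E^\pi\big[|g_h^f|+|m_h^f|\big].$$
Inside $\mathbb E^\pi$, a function indexed by $h$ is evaluated at step $h$.

**Lemma 2 (Values and Variances).** For every $f$ and $\pi$:

(a) $W_1^f(s_1)-J(\pi^f)=\sum_h\mathbb E^{\pi^f}[g_h^f+m_h^f]$.

(b) For every $h$, $\mathbb E^\pi|W_h^f-W_h^\star|\le W_1^f(s_1)-J^\star+2(J^\star-J(\pi))+2\mathcal E(f,\pi)$.

(c) $\sum_h\mathbb E^\pi\big[\mathrm{Var}(U_h(x_h)\mid s_h)+\mathbb V_h^f\big]\le2H^2+4H\mathcal E(f,\pi)$.

*Proof.* Write $\mathcal E=\mathcal E(f,\pi)$ and $\bar U_h(s_h)=\mathbb E^\pi[U_h(x_h)\mid s_h]$. By definition,
$$W_h^f=\bar U_h+m_h^f+\gamma_h,\qquad U_h=u_h+g_h^f+P_hW_{h+1}^f,$$
where $\gamma_h\ge0$ is the suboptimality of $\pi_h(s_h)$ under $f$. Telescoping gives
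$$W_h^f(s_h)-W_h^\pi(s_h)=\mathbb E^\pi\Big[\sum_{k\ge h}(g_k^f+m_k^f+\gamma_k)\,\Big|\,s_h\Big].$$
For $\pi=\pi^f$ we have $\gamma=0$, which proves (a). In general, the case $h=1$ gives
$$\sum_k\mathbb E^\pi\gamma_k\le W_1^f(s_1)-J(\pi)+\mathcal E. \tag{A.3}$$
Hence $\mathbb E^\pi|W_h^f-W_h^\pi|\le W_1^f(s_1)-J(\pi)+2\mathcal E$. Adding the same bound for $f^\star$, whose errors vanish, proves (b).

The left side of (c) equals $\sum_h\mathbb E^\pi[U_h^2-\bar U_h^2+(W_{h+1}^f)^2-(P_hW_{h+1}^f)^2]$. Shifting the index of the third term bounds it by
$$\sum_h\mathbb E^\pi\big[U_h^2-(P_hW_{h+1}^f)^2+(W_h^f)^2-\bar U_h^2\big]\le2H\sum_h\mathbb E^\pi\big[u_h+|g_h^f|+|m_h^f|+\gamma_h\big].$$
Now apply (A.3) and $W_1^f\le H$. □

For fixed $(h,s,\alpha,\theta)$, define
$$\ell=\log(\nu^\theta/\nu),\quad\psi=\eta\xi^\theta,\quad F=\{b:\ell(b)>1\},\quad\varphi=\nu^\theta(F),\quad D^2=\sum_b\big(\sqrt{\nu^\theta(b)}-\sqrt{\nu(b)}\big)^2.$$
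Since rewards lie in $[0,1]$, we have $|\ell|\le2\eta$ and $\nu\ge e^{-\eta}/|\mathcal B|$. Therefore $e^\ell\le\kappa$.

**Lemma 3 (Logit Responses).**

(a) $|\psi|\le p+q$, for nonnegative functions with $\mathbb E_\nu p^2\le7D^2$ and $\mathbb E_\nu q\le C(1+\eta)D^2$.

(b) For $Q:\mathcal B\to[0,H]$ with $\bar Q=\mathbb E_\nu Q$,
$$|\langle Q,\nu^\theta-\nu\rangle|\le e\,\mathbb E_\nu\big[|Q-\bar Q|\min\{1,|\psi|\}\big]+H\varphi.$$

(c) $\varphi\le\kappa\,\nu(\psi>1)$.

*Proof.* We have $\nu^\theta=\nu e^\psi/Z$ for a constant $Z$, and $\mathbb E_\nu\psi=0$. So $\psi=\ell+\log Z$ and $\log Z=\mathrm{KL}(\nu\|\nu^\theta)\ge0$. Thus $\psi>1$ on $F$, which proves (c).

For (a), take $p=|\ell|\mathbf 1\{|\ell|\le1\}$ and $q=2\eta\mathbf 1\{|\ell|>1\}+\log Z$. Since $(1-e^{-1/2})^2>1/7$,
$$D^2=\mathbb E_\nu(e^{\ell/2}-1)^2\ge\tfrac17\,\mathbb E_\nu\min\{1,\ell^2\}.$$
This controls $p$ and the first term of $q$. Also $\log Z=\mathbb E_\nu[e^\ell-1-\ell]$. The ratio $(e^\ell-1-\ell)/(e^{\ell/2}-1)^2$ is bounded by an absolute constant for $\ell\ge-1$, and by $14\eta$ for $-2\eta\le\ell<-1$. This proves (a).

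For (b), write $\langle Q,\nu^\theta-\nu\rangle=\mathbb E_\nu[(Q-\bar Q)(e^\psi-1)/Z]$. If $\psi<0$, then $|e^\psi-1|/Z\le\min\{1,|\psi|\}$. If $\psi\ge0$, then $(e^\psi-1)/Z=e^\ell(1-e^{-\psi})$. This is at most $e\min\{1,\psi\}$ outside $F$, and at most $e^\ell$ on $F$. □

A superscript $t$ now refers to $f^t=(U^t,\theta^t)$.

**Lemma 4 (Estimation).** Let $\bar\beta=24\beta\log(12HT)$. With probability at least $1-\delta$, the following hold for all $t$, $h$, $\sigma\in\Sigma_h$ and $K\in\mathcal K$:

(a) $W_1^t(s_1)\ge J^\star-6H/T$.

(b) $\sum_{i<t}\mathbb E^{\pi^i}D_h^2(s_h,\alpha_h,\theta^t)\le\bar\beta$.

(c) $\displaystyle\sum_{i<t}\mathbb E^{\pi^i}\frac{(g_h^t)^2}{\sigma^2+K|g_h^t|}\le\bar\beta+\frac1{K^2}\sum_{i<t}\mathbb E^{\pi^i}(\mathbb V_h^t-2\sigma^2)_+$.

*Proof.* For each $h$, consider three families of increments:
$$X_i=\tfrac12\ell_h^\theta(b_h^i\mid s_h^i,\alpha_h^i),\qquad X_i=z_i-z_i^2,\qquad X_i=-z_i+z_i^2.$$
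They are indexed by $(U_h,U_{h+1},U',\sigma,K)$ and one reward function. Note that $|w|\le1/(12K)$ and $|z_i|\le1/12$.

Move each indexing function by at most $\epsilon_0$. Then log-responses move by at most $2\eta\epsilon_0$, the weight $w$ by at most $\epsilon_0/3$, and $l_h^i$ by at most $2(1+\eta H)\epsilon_0$. So each $X_i$ moves by at most $1/T$, for every outcome. Apply Ville's inequality on a net of size at most $N^5T$, and take a union bound over the $3H$ families. With probability at least $1-\delta$, for all indices and all $t$,
$$\sum_{i<t}X_i\le\sum_{i<t}\log\mathbb E^{\pi^i}e^{X_i}+\beta/2. \tag{A.4}$$

In the first family, $\mathbb E^{\pi^i}e^{X_i}=1-\frac12\mathbb E^{\pi^i}D_h^2$. Thus $\sum_{i<t}\ell_h^\theta\le\beta-\sum_{i<t}\mathbb E^{\pi^i}D_h^2$ for every $\theta$. It follows that
$$L_{h,1}^t(f^\star)\le\beta,\qquad\sum_{i<t}\mathbb E^{\pi^i}D_h^2(s_h,\alpha_h,\theta)\le L_{h,1}^t(f)+\beta. \tag{A.5}$$

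For $|z|\le1/12$, we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+3z^2$. At $f^\star$ each $z_i$ is centered, so the second family gives $L_{h,2}^t(f^\star)\le\beta$.

For general $f$, completeness lets us choose $U'$ with $U_h-U'=g:=g_h^f$. Since $g^2\le K|g|$, we have $3w^2(g^2+2\sigma^2)\le wg/2$. Therefore
$$\mathbb E[z_i-3z_i^2\mid x_h^i]=wg-3w^2(g^2+\mathbb V_h^f)\ge\frac{g^2}{24(\sigma^2+K|g|)}-\frac{(\mathbb V_h^f-2\sigma^2)_+}{48K^2}.$$
The third family now gives
$$\sum_{i<t}\mathbb E^{\pi^i}\frac{g^2}{\sigma^2+K|g|}\le24L_{h,2}^t(f)+12\beta+\frac1{K^2}\sum_{i<t}\mathbb E^{\pi^i}(\mathbb V_h^f-2\sigma^2)_+. \tag{A.6}$$

The objective at $f^\star$ is at least $J^\star-2eH/T$, which proves (a). Since $W_1^t\le H$, each exponential in the penalty of $f^t$ is at most $HT+2eH\le7HT$. So every loss of $f^t$ is at most $\beta\log(7HT)$. Substituting into (A.5) and (A.6) proves (b) and (c). □

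For the rest of Appendices A and B, we fix a run on which Lemma 4 holds. The sequence $(f^t,\pi^t)$ is then deterministic. We apply Lemma 1 to fresh, independent trajectories, one from each $\pi^t$.

**Lemma 5 (Cumulative Response Error).** For $\mathcal I\subseteq[T]$, let $V(\mathcal I)=\sum_{t\in\mathcal I}\sum_h\mathbb E^{\pi^t}\mathrm{Var}(U_h^t(x_h)\mid s_h)$. Then
$$\sum_{t\in\mathcal I}\sum_h\mathbb E^{\pi^t}|m_h^t|\lesssim\sqrt{d_2\beta V(\mathcal I)}+H\beta\Gamma.$$

*Proof.* Since $\epsilon_1\ge\eta\epsilon_0$, Lemma 1 applies to the classes $\{\eta\xi_h^\theta\}$ with $d=d_2$. By Lemmas 3(a) and 4(b), we may take $A=7\bar\beta$ and $B=C(1+\eta)\bar\beta$.

Apply Lemma 3(b) with $Q=U_h^t(s_h,\alpha_h,\cdot)$. In (A.2), take $R=1$ and $y_h^t=\mathbf 1\{t\in\mathcal I\}|Q(b_h)-\bar Q|/H$, so that $Y\le V(\mathcal I)/H^2$. This gives
$$\sum_{t\in\mathcal I}\sum_h\mathbb E^{\pi^t}|m_h^t|\lesssim\sqrt{d_2\beta V(\mathcal I)}+H(1+\eta)d_2\beta+H\Phi,\qquad\Phi=\sum_{t,h}\mathbb E^{\pi^t}\varphi_h^t.$$
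Lemma 3(c) and (A.1) at $\epsilon=1$ show that $\Phi\lesssim(1+\eta)\kappa d_2\beta$. It remains to show that $\Phi\lesssim M\beta$.

Fix $h$ and write $\zeta=(s,\alpha)$. Either partition in Definition 2 induces a partition of the pairs $(\zeta,\theta)$. We claim that two pairs in the same cell satisfy
$$D^2(\zeta',\theta)\ge\tfrac1{30}\min\{\varphi(\zeta,\theta),\varphi(\zeta',\theta')\}. \tag{A.7}$$
Indeed, a reward change of $1/(8\eta)$ moves log-probabilities by at most $1/4$. Consider the set $F(\zeta',\theta')$ for the first kind of partition, and $F(\zeta,\theta)$ for the second. On this set $\ell^\theta(\cdot\mid\zeta')>1/2$. Its mass under $\nu^\theta(\cdot\mid\zeta')$ is at least $e^{-1/4}$ times the corresponding $\varphi$. Since $e^{-1/4}(1-e^{-1/4})^2>1/30$, (A.7) follows.

Call $t$ typical if $\sum_{i<t}D^2(\zeta^i,\theta^t)\le2\bar\beta$. This event has probability at least $1/2$ and is independent of $\zeta^t$. In a given cell, consider the typical $t$ with $\varphi(\zeta^t,\theta^t)>\epsilon$. Applying (A.7) to the last of them shows that there are at most $1+60\bar\beta/\epsilon$. Hence
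$$\sum_t\mathbb P(\varphi_h^t>\epsilon)\le2M_h(1+60\bar\beta/\epsilon).$$
Integrate over $[1/T,1]$, add $1$ for the range below $1/T$, and sum over $h$. □

## B Proof of Theorem 1

Put $\mathcal E_t=\mathcal E(f^t,\pi^t)$ and $E(\mathcal I)=\sum_{t\in\mathcal I}\mathcal E_t$. Also put
$$R_1=H\sqrt{(d_1+d_2)\beta T},\qquad R_0=H\beta\Gamma+Hd_1.$$
Lemmas 4(a) and 2(a) give
$$\mathrm{Reg}(T)\le6H+\sum_{t,h}\mathbb E^{\pi^t}[g_h^t+m_h^t]\le6H+E([T]). \tag{B.1}$$

**Part (a).** Lemma 4(c) with $\sigma=K=H$ gives
$$\sum_{i<t}\mathbb E^{\pi^i}(g_h^t)^2\le2H^2\bar\beta. \tag{B.2}$$
Apply (A.2) to the Bellman residuals, with $A=2H^2\bar\beta$, $B=0$, $R=H$ and $y_h^t=\mathbf 1\{t\in\mathcal I\}$. Add Lemma 5, using $V(\mathcal I)\le H^3|\mathcal I|$. For every $\mathcal I\subseteq[T]$, we obtain
$$E(\mathcal I)\lesssim R_1\sqrt{H|\mathcal I|/T}+R_0. \tag{B.3}$$
Since $d_1\le HT$, we have $Hd_1\le\sqrt HR_1$. Taking $\mathcal I=[T]$ proves (a) with $d_1$.

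For the version with $d_1^{\rm dec}$, bound the Bellman terms in (B.1) using (5.1) and (B.2), with $\mu=\sqrt{d_1^{\rm dec}/(H^3\bar\beta T)}$. Bound the response terms as before. If $\mu>1$, the claim follows from $\mathrm{Reg}(T)\le HT$.

**Part (b).** Let $\mathcal I_1=\{t:\mathcal E_t>HR_1/T\}$ and $\mathcal I_2=[T]\setminus\mathcal I_1$. Then $H|\mathcal I_1|/T\le E(\mathcal I_1)/R_1$. So (B.3) gives $E(\mathcal I_1)\lesssim\sqrt{R_1E(\mathcal I_1)}+R_0$, and hence
$$E(\mathcal I_1)\lesssim R_1+R_0. \tag{B.4}$$

*The variances on $\mathcal I_2$.* Fix $t\in\mathcal I_2$. We bound the three terms of Lemma 2(b), summed over the policies $\pi^i$ with $i<t$.

- By Lemma 2(a), $W_1^t(s_1)-J^\star\le\mathcal E_t\le HR_1/T$.
- By (B.1) and (B.3), $\sum_{i<t}(J^\star-J(\pi^i))\lesssim\sqrt HR_1+R_0$.
- Since total variation is at most $D$, we have $|m_h^t|\le HD_h$. By (B.2), Lemma 4(b) and Cauchy–Schwarz, $\sum_{i<t}\mathcal E(f^t,\pi^i)\lesssim H^2\sqrt{\beta T}\le HR_1$.

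Also $\mathbb V_h^t\le2(\sigma_h^\star)^2+2HP_h|W_{h+1}^t-W_{h+1}^\star|$. Therefore
$$S:=\max_{t\in\mathcal I_2,\,h}\ \sum_{i<t}\mathbb E^{\pi^i}\big(\mathbb V_h^t-2(\sigma_h^\star)^2\big)_+\lesssim H^2(R_1+R_0),$$
where $S=0$ if $\mathcal I_2$ is empty.

Let $K$ be the least element of $\mathcal K$ with $K^2\ge S/\beta$. It exists because $S\le H^2T$, and it satisfies $K\le H+\sqrt{S/\beta}$. Put
$$\chi_h^t=\frac{(g_h^t)^2}{(\sigma_h^\star)^2+K|g_h^t|}.$$
By Assumption 3 and Lemma 4(c), $\sum_{i<t}\mathbb E^{\pi^i}\chi_h^t\le2\bar\beta$ for $t\in\mathcal I_2$. Solving the quadratic equation for $|g_h^t|$ gives
$$|g_h^t|\le\sigma_h^\star\sqrt{\chi_h^t}+K\chi_h^t.$$

*The Bellman errors on $\mathcal I_2$.* For $j=0,\dots,\lceil\log_2H\rceil$, let $\mathcal X_{h,j}=\{x:2^{j-1}<\sigma_h^\star(x)\le2^j\}$. Multiplying a class by a fixed indicator does not increase its eluder dimension. Apply (A.2) to $g_h^t\mathbf 1_{\mathcal X_{h,j}}$ for $t\in\mathcal I_2$, and to the zero function for $t\in\mathcal I_1$. Take
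$$A=2\cdot4^j\bar\beta,\qquad B=2K\bar\beta,\qquad R=H,\qquad y_h^t=\mathbf 1\{x_h^t\in\mathcal X_{h,j}\}.$$
Lemma 2(c) for $f^\star$ gives
$$4^jY\le4\sum_{t,h}\mathbb E^{\pi^t}(\sigma_h^\star)^2\le4T(H+2H^2).$$
Summing over $j$, we obtain
$$\sum_{t\in\mathcal I_2}\sum_h\mathbb E^{\pi^t}|g_h^t|\lesssim R_1+d_1\beta K\lesssim R_1+Hd_1\beta+Hd_1\sqrt{\beta(R_1+R_0)}\lesssim R_1+R_0+H^2d_1^2\beta. \tag{B.5}$$

*The response errors.* Write $E=E([T])$. Lemma 2(c) gives $V([T])\le2H^2T+4HE$. Since $Hd_2\beta\le R_0$, Lemma 5 yields
$$\sum_{t,h}\mathbb E^{\pi^t}|m_h^t|\lesssim R_1+\sqrt{R_0E}+R_0.$$
Adding (B.4) and (B.5) gives $E\lesssim R_1+R_0+H^2d_1^2\beta+\sqrt{R_0E}$. Solving for $E$ and using (B.1) proves (b). □

## C Proof of Proposition 1

**Part (a).** Let $\mathcal L$ be the span of the features. Take as reward class the members of $\mathcal L$ with range in $[0,1]$. Take as $\mathcal U_h$ the members with range in $[0,H-h+1]$. Let $\Sigma_h$ consist of the constant $H$ and the functions $\max\{1,F_2-F_1^2\}^{1/2}$, where $F_1,F_2\in\mathcal L$ have ranges in $[0,H]$ and $[0,H^2]$. Assumptions 1–3 hold because $P_hW\in\mathcal L$ for every bounded $W$.

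A subset of a ball of radius $R$ in a $d$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^d$. This gives $\beta=\tilde O(d)$. With $R=1$ and $\epsilon=1/(16\eta)$, it also gives the bound on $M_h$.

Each residual class lies in a function space of dimension at most $d$ and is bounded by $2H$. In an Auerbach basis, its feature vectors have norm at most $\sqrt d$ and its parameters have norm at most $2H\sqrt d$. A $d$-dimensional linear class with these norms bounded by $a$ and $b$ has $\epsilon$-eluder dimension $O(d\log(2+ab/\epsilon))$ (Russo & Van Roy, 2013). Hence $d_1,d_2=\tilde O(dH)$.

**Part (b).** Write $B=|\mathcal B|$, and fix a greedy commitment at some state. The commitments with the same $B-1$ differences of $r_h^\theta(s,\alpha,\cdot)$ form a polytope. On this polytope the response is constant and the leader's objective is linear. Some vertex is therefore greedy, and it has at most $B$ nonzero coordinates.

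Partition such pairs $(s,\alpha)$ by the state, the support, and the integers $\lfloor8\eta B\alpha(a)\rfloor$. There are at most $|\mathcal A|^B$ supports. Each has at most $\binom{\lfloor8\eta B\rfloor+B}{B}\le(e(1+8\eta))^B$ integer vectors. Commitments in one cell are within $1/(8\eta)$ in $\ell_1$, as required. □

## D Proofs of Theorems 2 and 3

**The basic construction.** Split $\mathcal B$ into $\mathcal B_0$ and $\mathcal B_1$, with $|\mathcal B_1|=\lceil|\mathcal B|/(1+e^\eta)\rceil$. Put $\rho=|\mathcal B_0|/|\mathcal B_1|$. If $|\mathcal B|\le1+e^\eta$, then $\rho=|\mathcal B|-1$. Otherwise $(e^\eta-1)/2\le\rho\le e^\eta$. In both cases
$$1\le\rho\le e^\eta,\qquad\rho e^\eta\ge\kappa/4.$$

Given a score $y(a)\in[0,1]$, let the follower receive $y(a)$ on $\mathcal B_1$ and $1-y(a)$ on $\mathcal B_0$. Call the event $b\in\mathcal B_1$ a *success*. A commitment with mean score $y$ succeeds with probability
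$$p(y)=\frac1{1+\rho e^{\eta(1-2y)}}.$$
Note that $p(1)\ge1/2$ and $p(y)/(1-p(y))=e^{2\eta y}/(\rho e^\eta)$.

Let $q=\lceil\eta\rceil$. For words $a,v\in[q]^k$, let $y_v(a)$ be the fraction of coordinates in which they agree. This score is linear in the $kq$-dimensional one-hot encoding of $a$.

### Proof of Theorem 2

**The game.** Let $m=\lfloor H/3\rfloor$. The game starts in a waiting state. From there, at step $h\le m$, it moves to a decision state with probability $1/(m-h+1)$. The decision state is thus reached at a uniformly random step in $\{2,\dots,m+1\}$, whatever the players do.

A success at the decision state leads to an absorbing good state, and a failure leads to an absorbing bad state. The leader receives $1$ in the good state at each step $h\ge m+2$. All her other rewards are zero. A success is therefore worth $H-m-1\ge H/3$. The follower's reward is zero outside the decision state.

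Five indicator features represent $u$ and $P$: one for each other state, and two for the decision state paired with $\mathcal B_0$ or $\mathcal B_1$.

**The additive term.** Let $k=\lfloor(d-5)/q\rfloor$ and $\mathcal A=[q]^k$. The hypotheses give $k\ge8q^2$ and $k\ge cd/\eta$. At step $h$ use the score $y_{v^h}$, where the words $v^h$ are independent and uniform. The remaining features are the one-hot encoding of $a$ at the decision state, with its sign determined by whether $b\in\mathcal B_1$. The game is linear of dimension at most $d$.

Put
$$y_0=3/q,\qquad p_0=\frac{e^6}{\rho e^\eta},\qquad n=\Big\lfloor\frac{k^2}{16p_0\eta^2q}\Big\rfloor.$$
Then $p(y_0)\le p_0\le1/4$ and $n\ge\max\{1,c\kappa d^2/\eta^5\}$. Since $k\ge8q^2$ and $q\ge8$, we also have $\log n\le2\log k+2\eta\le k/(2q)$.

*Claim.* Fix $h$ and the steps at which the decision state occurs in all episodes. With probability at least $1/2$, all commitments used in the first $n$ visits at step $h$ have score at most $y_0$.

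To prove the claim, write $v=v^h$. Condition on the other words, and on all randomness except $v$ and the success indicators at step $h$. Each commitment is then a function of the earlier indicators. If there are fewer than $n$ visits, extend the sequence arbitrarily.

Replace the success probability by $p(\min\{y,y_0\})$. The original and modified processes agree until a score first exceeds $y_0$. So the event $G$ that this happens within $n$ visits has the same probability in both. Let $O$ be the sequence of $n$ indicators in the modified process.

Changing one coordinate of $v$ changes each logit by at most $2\eta/k$, and all success probabilities are at most $p_0$. The KL divergence per visit is therefore at most $\frac12p_0(2\eta/k)^2$. Since the coordinates of $v$ are independent,
$$I(v;O)\le\sum_{j=1}^kI(v_j;O\mid v_{-j})\le\frac{2np_0\eta^2}{k}\le\frac k{8q}.$$

For a fixed commitment $\alpha$, the variable $ky_v(\alpha)$ is a sum of $k$ independent $[0,1]$-valued variables with total mean $k/q$. The Chernoff bound gives $\mathbb P(y_v(\alpha)>y_0)\le e^{-k/q}$. If $v$ and $O$ were independent, $G$ would thus have probability at most $ne^{-k/q}\le e^{-k/(2q)}$. The data-processing inequality gives
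$$\mathbb P(G)\le\frac{I(v;O)+\log2}{k/(2q)}\le\frac12,$$
which proves the claim.

Each of the first $n$ visits at any step therefore costs at least $\frac H3\cdot\frac12\cdot\frac14$ in expectation. For $t\le\lceil mn/2\rceil$, the decision step of episode $t$ has been visited at most $n/2$ times before, in expectation. By Markov's inequality, episode $t$ is among the first $n$ visits with probability at least $1/2$. The regret averaged over the words is consequently at least
$$cH\min\{T,mn\}\ge c\min\{HT,\kappa d^2H^2/\eta^5\}.$$

**The $\sqrt T$ term.** For completeness, we give the standard hypercube argument in the same game. Take $k=d-5$, $\mathcal A=\{\pm1\}^k$, $|\mathcal B_1|=\lfloor|\mathcal B|/2\rfloor$ and $\epsilon=\min\{1,k\sqrt{m/T}\}$. Draw independent uniform $v^h\in\{\pm1\}^k$. At the decision state, the follower receives $\frac12+\frac{\epsilon}{\eta k}\langle a,v^h\rangle$ on $\mathcal B_1$ and $\frac12$ on $\mathcal B_0$. The success logit lies in $[-2,2]$, where the logistic function has slope at least $1/10$.

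Flipping one coordinate $v_j^h$ changes the law of the whole interaction by KL divergence at most $(T/m)\epsilon^2/(2k^2)\le1/2$. Let $\bar a_j$ be the mean of coordinate $j$ under the commitment of any episode at the step-$h$ decision state. Pinsker's inequality gives $\mathbb E[\bar a_jv_j^h]\le1/2$. The average regret is thus at least
$$\frac H3\cdot\frac{T\epsilon}{20}\ge c\min\{HT,d\sqrt{H^3T}\}.$$
Taking the harder of the two families proves the theorem. □

### Proof of Theorem 3

Let $H=1$ and $\mathcal U_1=\{u_1\}$, and split $\mathcal B$ as in the basic construction. The Bellman loss vanishes. So PES maximizes $W^\theta-\eta_1L^t(\theta)$, where $W^\theta$ is the optimal value under $\theta$ and $L^t$ is the negative log-likelihood.

In both games below, $a_0$ is a safe action with a constant leader reward and score zero under every hypothesis. Every other action pays the leader $1$ on a success and $0$ otherwise. The hypothesis $\theta_0$ gives score zero to all actions. Both games are linear of dimension $O(\eta^2)$.

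**First game.** Let $k=2q$ and $\mathcal A=[q]^k\cup\{a_0\}$, with safe reward $1/4$. The class consists of the true hypothesis $\theta_0$ and the hypotheses $\theta_v$ with scores $y_v$. We have $W^{\theta_0}=1/4$ and $W^{\theta_v}\ge1/2$. The unique greedy commitment of $\theta_v$ is the pure action $v$, whose regret is $1/4-p(0)\ge1/5$.

An episode with action $a$ increases $L^t(\theta_v)-L^t(\theta_0)$ by at most
$$-\log\big(1-p(y_v(a))\big)\le4e^{2\eta y_v(a)}/\kappa.$$
For uniform $v$, we have $\mathbb E_ve^{2\eta y_v(a)}\le(1+(e-1)/q)^{2q}\le e^4$. So in every episode some $v$ satisfies $L^t(\theta_v)-L^t(\theta_0)\le4e^4(t-1)/\kappa$. PES cannot select $\theta_0$ while $\eta_1$ times this bound is below $1/4$. Its regret is therefore at least
$$c\min\{T,\kappa/\eta_1\}. \tag{D.1}$$
For $\eta_1=T^{-1/2}$, this proves the second assertion.

**Second game.** Let $\mathcal A=\{a_0,a_1\}$, with safe reward $1/2-\epsilon$, where $\epsilon=\min\{1,\eta_1\}/4$. The class consists of $\theta_0$ and the true hypothesis $\theta_1$, under which $a_1$ has a score $y_1$ with $p(y_1)=1/2$. Then $W^{\theta_1}-W^{\theta_0}=\epsilon$, so PES first plays $a_1$.

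With probability $1/2$ this play fails. In that case
$$L^2(\theta_1)-L^2(\theta_0)=\log\big(2(1-p(0))\big)>1/2.$$
Since $\eta_1/2>\epsilon$, PES then selects $\theta_0$ and plays $a_0$. Both hypotheses give the same response to $a_0$, so PES keeps playing it. Its expected regret is at least
$$\epsilon(T-1)/2\ge c\min\{T,\eta_1T\}. \tag{D.2}$$

Finally, $\max\{\kappa/\eta_1,\eta_1T\}\ge\sqrt{\kappa T}$. So one of (D.1) and (D.2) is at least $c\min\{T,\sqrt{\kappa T}\}$. □
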